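\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\br}{\mathbb{R}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\frac1m\sum}

\begin{document}

\begin{center}
{\bf\LARGE On the Breakdown of Multimarginal Partial Optimal\\[2pt] Transport: Exponential Fragility and Spherical Codes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the limits of multimarginal partial optimal transport (MPOT) as a robust way of averaging discrete measures in $\br^d$. Experiments of Le et al.\ indicate that the resulting partial barycenter ignores outliers when the transported mass $s$ is below the clean mass of each input. We show that this condition can be relaxed only by an exponentially small amount. For probability measures and any fixed $s\in(1/2,1)$, the least contamination level that can send the entire partial barycenter to infinity, in the worst case over the number of marginals, is $1-s+e^{-\Theta(d)}$. For unbalanced measures we also determine how the margin depends on the average surplus $\sigma$ of the input masses over $s$. Up to polynomial factors, its reciprocal lies between the largest sizes of spherical codes with inner products at most $\sigma^2/4$ and at most $2\sigma^2$. Its exponent is therefore $\sigma^4d+\log d$, up to a factor $\mathcal O(\log(1/\sigma))$. The cause is specific to partial transport: a few outliers that the plan cannot discard make it profitable to keep many outliers that it could discard.
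\end{abstract}

\section{Introduction}
\label{sec:intro}

The Wasserstein barycenter~\cite{AC} is a standard average of probability measures, and it can be obtained from a multimarginal transport problem. Since it must use all of the input mass, it is exposed to every outlier. Partial optimal transport~\cite{CM,Fig} moves only a prescribed mass $s$, and it also applies to measures whose total masses differ. Its multimarginal version (MPOT) and the associated partial barycenter were introduced by Kitagawa and Pass~\cite{KP}.

Le, Nguyen, Nguyen, Pham and Ho~\cite{Le} reduced discrete MPOT to balanced multimarginal transport in two ways, one for nearly equal masses and one for arbitrary masses, and derived an algorithm from these reductions. The application they present is robustness. They take three histograms on the line, each with a fraction $\varepsilon=0.1$ of outliers, and observe that the barycenter computed by MPOT with $s=0.8$ is unaffected.

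That finding is empirical, and the experiment has $s\le1-\varepsilon$, so a plan that avoids all outliers exists. In practice $\varepsilon$ is unknown. We therefore ask how far the finding extends: \emph{by how much may $s$ exceed the clean mass before the partial barycenter is lost?} If each of $m$ marginals lacks clean mass $\beta s$, a union bound like the one in the first step of the proof of \cite[Theorem~1]{Le} says that the unavoidable outliers touch mass at most $m\beta s$. This bound is empty for large $m$. One expects the quadratic cost to do much better, because it gathers outliers with similar directions into the same tuples. For the ordinary barycenter, $m$ can indeed be replaced by a polynomial in $d$. We show that for the partial barycenter it cannot be replaced by anything subexponential.

Earlier breakdown results concern other questions. Wasserstein medians~\cite{CCE} and Huber--Wasserstein barycenters~\cite{CG} have breakdown point about $1/2$ when whole input measures are replaced. Here every input is contaminated in part. For two marginals, the breakdown point of a transport map is governed by halfspace depth~\cite{AG,PP}, and halfspaces play a related role in our proofs. The estimation of a Wasserstein distance from contaminated measures is analyzed in~\cite{NGC}. Barycenters that discard mass or truncate the cost are studied in~\cite{Wang,CL}, mainly with regard to algorithms, existence and consistency. We know of no earlier bounds on the breakdown margin of the partial barycenter.

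\medskip\noindent
\textbf{Contribution.} Let $\sigma$ be the average relative surplus of the input masses over $s$. Let $\beta^*(d,\sigma)$ be the least relative shortfall of clean mass at which the whole partial barycenter can be moved arbitrarily far; see Section~\ref{sec:model} for the definitions. We show that $\beta^*$ is governed by a purely geometric quantity, the maximal length of a \emph{chain} of directions. Every optimal plan that loses much mass contains a long chain (Theorem~\ref{thm:upper}), and every chain can be turned into an instance that loses all of its mass (Theorem~\ref{thm:lower}). Comparing chains with spherical codes gives, for $\sigma\le1/4$,
\[
c_0\big(\sigma^4d+\log d\big)\le\log\frac1{\beta^*(d,\sigma)}\le C_0\Big(\sigma^4d\log\frac1\sigma+\log d\Big)
\]
(Theorem~\ref{thm:codes}). For probability measures, which is the setting of the experiment in~\cite{Le}, the breakdown point is $1-s+e^{-\Theta(d)}$ for every fixed $s\in(1/2,1)$. Moreover, the union bound has the right order until $m$ is exponential in $d$ (Theorem~\ref{thm:huber}). For probability measures we do not determine the exact dependence of the exponent on $s$.

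\medskip\noindent
\textbf{Organization.} Section~\ref{sec:prelim} sets up the model and recalls bounds for spherical codes. Section~\ref{sec:main} introduces chains and states the results for unbalanced measures. Section~\ref{sec:huber} treats probability measures, and Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in the appendices.

\medskip\noindent
\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The Euclidean norm is $|\cdot|$, the closed unit ball is $B$, and $e_1,\dots,e_d$ is the standard basis. The total mass of a measure $P$ is $\|P\|$, and $\delta_x$ is the unit mass at $x$. The symbols $c_0,C_0$ denote positive absolute constants that may change from line to line. All measures are finitely supported, with no restriction on the number of atoms.

\section{Preliminary}
\label{sec:prelim}

\subsection{Multimarginal Partial Optimal Transport}
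Let $P_1,\dots,P_m$ be positive measures on $\br^d$, and let $0<s\le\min_k\|P_k\|$. A \emph{tuple} $v=(x_{v1},\dots,x_{vm})$ consists of one atom of each measure. Its mean and its cost are
\[
y_v=\avg_kx_{vk},\qquad C(v)=\avg_k|x_{vk}-y_v|^2=\avg_k|x_{vk}|^2-|y_v|^2 .
\]
Writing $c_k(\XX)$ for the $k$-th marginal of a tensor $\XX=(X_v)$, the MPOT problem is
\begin{equation}
\label{eq:mpot}
\min\Big\{\sum_vC(v)X_v:\ \XX\ge0,\ \ c_k(\XX)\le P_k\ \ \forall k\in[m],\ \ \sum_vX_v=s\Big\}.
\end{equation}
Following~\cite{KP,Le}, a \emph{partial barycenter} is a measure $\nu=\sum_vX_v\delta_{y_v}$ with $\XX$ optimal in~\eqref{eq:mpot}. When all masses equal $s$, this is the ordinary barycenter.

\subsection{Shortfall, Surplus and Breakdown}
\label{sec:model}
We normalize the uncontaminated data to lie in $B$. Atoms in $B$ are called \emph{clean}, and the others are \emph{outliers}. An instance has \emph{shortfall at most $\beta\in[0,1)$} and \emph{surplus at most $\sigma$} if, respectively,
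\[
P_k(B)\ge(1-\beta)s\quad\forall k\in[m],\qquad\qquad\avg_k\min\Big\{1,\frac{\|P_k\|-s}{s}\Big\}\le\sigma .
\]
The shortfall measures how much outlier mass a plan may be forced to use. The surplus measures how much freedom the plan has in selecting mass, and it is zero for the ordinary barycenter.

\begin{definition}[Breakdown margin]
The margin $\beta^*(d,\sigma)$ is the infimum of all $\beta$ with the following property. For every $K$ there is an instance in $\br^d$, with any number of marginals, surplus at most $\sigma$ and shortfall at most $\beta$, that has a partial barycenter $\nu$ with $\nu(|y|\le K)=0$.
\end{definition}

This is a strong notion of failure: all of the mass has to escape.

\subsection{Spherical Codes}
For $\rho\in(0,1)$, let $A(d,\rho)$ be the largest number of unit vectors in $\br^d$ with pairwise inner products at most $\rho$. The following estimates are classical; see~\cite{Sha,Wel,KL}. Appendix~\ref{app:rest} gives a short proof of the form that we use.

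\begin{proposition}
\label{prop:codes}
We have $e^{\rho^2d/2}\le A(d,\rho)\le(1+2/\sqrt{2-2\rho})^d$. If $\rho\le1/5$, then also
\[
\log A(d,\rho)\le(40\rho^2d+4)\log(1/\rho).
\]
\end{proposition}

\section{Breakdown of Partial Barycenters}
\label{sec:main}

\subsection{Chains of Directions}
We first describe the mechanism informally. Suppose that some tuples have already been carried far away, in directions $y_1,\dots,y_{j-1}$. Force one more marginal to use an outlier in direction $\theta_j$, at a much smaller but still large scale. If $\ip{\theta_j}{y_i}>0$ for some $i<j$, this outlier joins a tuple that is already lost and does no further harm. If all these inner products are negative, it carries away a new tuple. Acting alone, it would give $y_j=\theta_j$, and the process would stop after $d+1$ pairwise obtuse directions.

In partial transport it does not act alone. Once the tuple has moved, other marginals may prefer to serve it with outliers that they would otherwise discard. It turns out that a fraction $p$ of such marginals can rotate the mean by any angle below $\arcsin p$, and by no more. This leads to the following definition, a conic variant of the convexified packings of~\cite{AMST}.

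\begin{definition}[Chain]
Let $0<p<1$. A \emph{$p$-chain} of length $N$ is a sequence of pairs of unit vectors $(y_j,\theta_j)_{j\in[N]}$ such that
\[
\ip{\theta_j}{y_j}>\sqrt{1-p^2}\quad\text{for all }j,\qquad\ip{\theta_j}{y_i}<0\quad\text{for all }i<j .
\]
We denote by $N(d,p)$ the maximal length of a $p$-chain in $\br^d$.
\end{definition}

\begin{example}
\label{ex:chain}
The vertices of a regular simplex, with $\theta_j=y_j$, show that $N(d,p)\ge d+1$. In the plane, let $y_j$ have polar angle $55j$ degrees and let $\theta_j$ have polar angle $55j+36$ degrees, for $j\in[5]$. The angle from $y_i$ to $\theta_j$ with $i<j$ is $91$, $146$, $201$ or $256$ degrees, and $\sin36^\circ<0.6$. Hence $N(2,0.6)\ge5$.
\end{example}

The directions $y_j$ of a $p$-chain have pairwise inner products at most $p$. The next lemma shows that the correct scale is in fact $p^2$.

\begin{lemma}
\label{lem:chain}
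For $d\ge2$ and $p^2<\rho<1$,
\[
A(d-1,p^2/4)\le N(d,p)\le\Big\lceil\frac{p^2}{(\rho-p^2)^2}\Big\rceil A(d,\rho).
\]
\end{lemma}

The proof is in Appendix~\ref{app:rest}.

\subsection{The Upper Bound on the Escaping Mass}

\begin{theorem}
\label{thm:upper}
Consider an instance with $m$ marginals in $\br^d$, surplus at most $\sigma$ and shortfall at most $\beta$. Let $0<p<q<1$ and $\eta=q^2-p^2$. Then every partial barycenter $\nu$ satisfies
\[
\frac1s\,\nu\Big(|y|>\frac{200}\eta\Big)\le\frac{\sigma+3\beta}{p}+\beta\,\min\Big\{m,\ \frac{C_0d^2}{\eta^3}N(d+1,q)\Big\}.
\]
\end{theorem}

\begin{remark}
For $\beta=0$ and $p$ close to $1$, the theorem says that little more than a fraction $\sigma$ of the barycenter can leave a fixed ball. The radius does not depend on $d$, $m$ or the outliers. This gives a rigorous guarantee in the regime of the experiment in~\cite{Le}.
\end{remark}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:upper}]
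The full proof is in Appendix~\ref{app:upper}. By Markov's inequality, we may restrict attention to tuples with at most $pm$ outliers. A marginal that leaves clean mass unused has a clean atom of dual price zero, which limits how hard it can pull on a tuple. It follows that a distant tuple points within angle about $\arcsin p$ of the sum of its \emph{forced} outliers, those from marginals whose clean mass is exhausted. Each such marginal uses outlier mass at most $\beta s$. From this we show that, for a given tuple, little mass lies at a comparable scale, and little mass at a larger scale is positively correlated with its forced outliers. A greedy selection then produces a chain.
\end{proof}

\subsection{The Matching Construction}

\begin{theorem}
\label{thm:lower}
Let $0<\sigma<1$ and $N=N(d,\sigma)$. There is an $m$ with the following property. For all probability measures $Q_1,\dots,Q_m$ on $B$ and all $s,K>0$, there are measures $P_1,\dots,P_m$ of mass at least $s$ and with surplus at most $\sigma$ such that
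\[
P_k\ge\Big(1-\frac1N\Big)\|P_k\|\,Q_k\qquad\forall k\in[m],
\]
and every partial barycenter $\nu$ satisfies $\nu(|y|\le K)=0$. In particular, $\beta^*(d,\sigma)\le1/N(d,\sigma)$.
\end{theorem}

Thus the clean data can be arbitrary, and only a fraction $1/N$ of each input is contaminated.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:lower}]
The full proof is in Appendix~\ref{app:lower}. Each pair $(y_j,\theta_j)$ of a chain receives a \emph{leader}, a marginal of mass $s$ with one outlier of mass $s/N$ in direction $\theta_j$. A fraction close to $\sigma$ of the marginals are \emph{followers}. They have enough clean mass, and for each $j$ they also have an optional outlier that turns the mean from $\theta_j$ to $y_j$. We introduce the outliers for $j=1,\dots,N$ at rapidly decreasing scales. To first order in the new scale, the new leader avoids all the tuples already lost. To second order, all followers join it.
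\end{proof}

\subsection{The Size of the Margin}
Theorems~\ref{thm:upper} and~\ref{thm:lower} identify $1/\beta^*(d,\sigma)$ with $N(d,\sigma)$, up to a polynomial factor, one extra dimension and an arbitrarily small change in $\sigma$. Lemma~\ref{lem:chain} converts this into a statement about codes.

\begin{theorem}
\label{thm:codes}
For $d\ge2$ and $0<\sigma\le1/4$,
\begin{equation}
\label{eq:sandwich}
A(d-1,\sigma^2/4)\le\frac1{\beta^*(d,\sigma)}\le\frac{C_0d^2}{\sigma^8}\,A(d+1,2\sigma^2),
\end{equation}
and
\begin{equation}
\label{eq:rate}
c_0\big(\sigma^4d+\log d\big)\le\log\frac1{\beta^*(d,\sigma)}\le C_0\Big(\sigma^4d\log\frac1\sigma+\log d\Big).
\end{equation}
For every fixed $\sigma\in(0,1)$, we have $\beta^*(d,\sigma)=e^{-\Theta(d)}$ as $d\to\infty$.
\end{theorem}

\begin{remark}
By~\eqref{eq:rate}, the margin is inverse polynomial in $d$ when $\sigma=\mathcal O(d^{-1/4})$. It is smaller than any inverse polynomial when $\sigma(d/\log d)^{1/4}\to\infty$. The factor $\log(1/\sigma)$ comes only from Proposition~\ref{prop:codes}. By~\eqref{eq:sandwich}, an improvement in the order of either estimate for spherical codes carries over to the margin, and conversely.
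\end{remark}

\section{Huber Contamination of Probability Measures}
\label{sec:huber}
The measures in Theorem~\ref{thm:lower} have unequal masses, as allowed by the second equivalent form of~\cite{Le}. We now show that the exponential behavior persists for equal masses.

Let $\varepsilon_m^*(d,s)$ be the infimum of all $\varepsilon$ with the following property: for every $K$ there are $m$ probability measures on $\br^d$, with $P_k(B)\ge1-\varepsilon$ for all $k$, that have a partial barycenter $\nu$ of mass $s$ with $\nu(|y|\le K)=0$. Define $\varepsilon^*(d,s)$ in the same way with no restriction on $m$.

\begin{theorem}
\label{thm:huber}
Let $1/2<s<1$, $\sigma=(1-s)/s$ and $M=\lceil1/\sigma\rceil$.

\noindent(a) For $d\ge6M$,
\[
s\,\beta^*(d,\sigma)\le\varepsilon^*(d,s)-(1-s)\le\exp\Big(-\frac d{64M^5}\Big).
\]
In particular, $\varepsilon^*(d,s)=1-s+e^{-\Theta(d)}$ for fixed $s$.

\noindent(b) For $m\ge2M$ and $d\ge C_0M^5\log m$,
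\[
\frac{s(2s-1)}{m+6}\le\varepsilon^*_m(d,s)-(1-s)\le\frac{4s}m .
\]
Both upper bounds are realized by mixtures $P_k=(1-\varepsilon)Q_k+\varepsilon O_k$ with arbitrarily prescribed probability measures $Q_k$ on $B$, and in these instances every partial barycenter escapes.
\end{theorem}

A follower can now carry outliers of mass only about $1-s$. We therefore split the followers into $M$ teams and give each team a chain in its own subspace. The proof is in Appendix~\ref{app:rest}.

\begin{example}
Take $s=0.8$, as in~\cite{Le}. If $\varepsilon\le0.2$, then Theorem~\ref{thm:upper} with $p=0.9$ keeps more than $70\%$ of the partial barycenter in a ball whose radius is an absolute constant. If $\varepsilon=0.2+e^{-c_0d}$ and $d\ge24$, then with sufficiently many marginals all of it can be sent to infinity.
\end{example}

\section{Conclusion}
\label{sec:conclusion}
The robustness of the partial barycenter rests on choosing $s$ no larger than the clean mass of each input. In the worst case, the room for error is of order $1/m$ until it reaches an exponentially small floor, which for unbalanced measures is set by the size of spherical codes.

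Two questions remain. First, for probability measures with $s$ close to $1$ and $d$ large, our bounds on the exponent have orders $(1-s)^5d$ and $(1-s)^4d\log\frac1{1-s}$, and we do not know the correct power. Second, our examples place outliers at very widely separated scales. It would be useful to know the margin when the norms of the outliers are confined to a prescribed range.

\appendix
\begin{center}
{\bf\Large Supplement to ``On the Breakdown of Multimarginal Partial Optimal Transport: Exponential Fragility and Spherical Codes''}
\end{center}

Appendices~\ref{app:upper} and~\ref{app:lower} prove Theorems~\ref{thm:upper} and~\ref{thm:lower}. Appendix~\ref{app:rest} contains the remaining proofs.

\section{PROOF OF THEOREM~\ref{thm:upper}}
\label{app:upper}
Dividing all masses by $s$, we assume $s=1$. Fix an optimal plan $\XX$. The letters $v,w$ denote tuples in its support, and ``mass'' refers to $\XX$. Put $r_v=|y_v|$.

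Call $k\in[m]$ \emph{tight} if $\XX$ uses every clean atom of $P_k$ in full, and \emph{slack} otherwise. Define
\[
S_v=\{k:x_{vk}\notin B\},\qquad F_v=\{k\in S_v:k\text{ is tight}\}.
\]
Since $P_k(B)\ge1-\beta$,
\begin{equation}
\label{eq:tight}
\sum_{w:\,k\in S_w}X_w\le\beta\qquad\text{for every tight }k .
\end{equation}

\paragraph{Step 1:} We record the consequences of duality.

By linear programming duality there are $\lambda\in\br$ and prices $\pi_k\ge0$ on the atoms of $P_k$ with
\[
C(x_1,\dots,x_m)+\avg_k\pi_k(x_k)\ge\lambda
\]
for all tuples. Equality holds on the support of $\XX$, and $\pi_k$ vanishes on every atom that is not used in full. Let $b_k$ be the minimum of $\frac12(|x|^2+\pi_k(x))$ over the clean atoms of $P_k$, which exist because $\beta<1$. Put
\[
h_k(x)=\tfrac12\big(|x|^2+\pi_k(x)\big)-b_k,\qquad\gamma=\avg_kb_k-\frac\lambda2 .
\]
The dual constraint becomes $\frac1m\sum_kh_k(x_k)+\gamma\ge\frac12|\frac1m\sum_kx_k|^2$. For $z\in\br^d$ define
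\[
\psi_k(z)=\max_{x\in\operatorname{supp}P_k}\{\ip xz-h_k(x)\},\qquad\ell_{vk}(z)=\ip{x_{vk}}z-h_k(x_{vk})\le\psi_k(z).
\]
Since $\ip yz-\frac12|y|^2=\frac12|z|^2-\frac12|z-y|^2$, the dual constraint and its equality case give
\begin{equation}
\label{eq:dual}
\avg_k\psi_k(z)\le\frac{|z|^2}2+\gamma,\qquad\avg_k\ell_{vk}(z)=\frac{|z|^2}2+\gamma-\frac{|z-y_v|^2}2 .
\end{equation}
Taking $z=y_v$ shows that $\ell_{vk}(y_v)=\psi_k(y_v)$ for every $k$.

The function $h_k$ is nonnegative on the clean atoms and vanishes at one of them. Hence $\psi_k(z)\ge-|z|$, and
\begin{equation}
\label{eq:clean}
\ell_{vk}(z)_+\le\psi_k(z)+|z|\quad\text{for all }k,\qquad\ell_{vk}(z)\le|z|\quad\text{for }k\notin S_v .
\end{equation}
If $k$ is slack, some clean atom has price zero. Then $b_k\le1/2$, so $h_k(x)\ge(|x|^2-1)/2$ for every atom $x$. Therefore
\begin{equation}
\label{eq:slack}
\psi_k(z)\le\frac{|z|^2+1}2\qquad\text{for every slack }k .
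\end{equation}

\paragraph{Step 2:} We reduce to a set of good tuples and bound their coordinates.

Call $v$ \emph{good} if $r_v>200/\eta$, if $|S_v|\le pm$, and if the set $\Omega_v=\{w:r_w\le r_v\}$ has mass at least $2\beta$.

For every $k$, the tuples with $k\in S_v$ have mass at most $\min\{1,\|P_k\|-1+\beta\}$. By Markov's inequality, the tuples with $|S_v|>pm$ have mass at most $(\sigma+\beta)/p$. The tuples that fail the third condition have mass at most $2\beta$, since they all lie in $\Omega_v$ for the one among them with largest $r_v$. It therefore suffices to prove that
\begin{equation}
\label{eq:goal}
\sum_{v\text{ good}}X_v\le\beta\min\{m,\ C_0d^2\eta^{-3}N(d+1,q)\}.
\end{equation}

Let $v$ be good and write $r=r_v>1$. For $w\in\Omega_v$, \eqref{eq:dual} gives
\[
\avg_k\big(\psi_k(y_v)-\ell_{wk}(y_v)\big)=\tfrac12|y_v-y_w|^2\le2r^2 .
\]
Every term of the sum is nonnegative. If $k\notin S_w$, the term is at least $(\psi_k(y_v)-r)_+$ by~\eqref{eq:clean}. For tight $k$, \eqref{eq:tight} shows that $k\notin S_w$ on at least half of the mass of $\Omega_v$. Averaging over $w\in\Omega_v$, we obtain
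\[
\avg_{k\text{ tight}}(\psi_k(y_v)-r)_+\le4r^2 .
\]
Together with \eqref{eq:slack} and $r\le(r^2+1)/2$, this yields
\[
\frac{r^2}2+\gamma=\avg_k\psi_k(y_v)\le4r^2+\frac{r^2+1}2,\qquad\text{so}\qquad\gamma\le5r^2 .
\]
Now let $|z|\le r$. From $|t|=2t_+-t$, \eqref{eq:clean} and \eqref{eq:dual},
\[
\avg_k|\ell_{vk}(z)|\le\frac{|z|^2}2+\gamma+2|z|+\frac{|z-y_v|^2}2\le10r^2 .
\]
For a unit vector $e$ we have $2r\ip{x_{vk}}e=\ell_{vk}(re)-\ell_{vk}(-re)$. Hence every good $v$ satisfies
\begin{equation}
\label{eq:size}
\avg_k|\ell_{vk}(0)|\le10r_v^2,\qquad\avg_k|\ip{x_{vk}}e|\le10r_v,\qquad\avg_k|x_{vk}|\le10dr_v .
\end{equation}

\paragraph{Step 3:} We prove that a good tuple is aligned with its forced outliers.

For every tuple $v$ in the support, define the affine function $L_v$ and its gradient $g_v$ by
\[
L_v(z)=\avg_{k\in F_v}\ell_{vk}(z),\qquad g_v=\avg_{k\in F_v}x_{vk}.
\]
For good $v$, put $u_v=y_v/r_v$ and $\theta_v=g_v/r_v$. By~\eqref{eq:size}, $|\theta_v|\le10$. Fix a good $v$ and omit the subscript.

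By \eqref{eq:clean} and \eqref{eq:dual}, $L(g)\le\frac12|g|^2+\gamma+|g|$. Since $L$ is affine with gradient $g$,
\[
L(z)\le\ip gz-\tfrac12|g|^2+\gamma+|g|\qquad\text{for all }z .
\]
Among the coordinates outside $F_v$, at most $pm$ are outliers of slack marginals, and the rest are clean. So \eqref{eq:dual}, \eqref{eq:clean} and \eqref{eq:slack} give
\[
\ip yz-\frac{r^2}2+\gamma=\avg_k\ell_{vk}(z)\le L(z)+\frac p2(|z|^2+1)+|z| .
\]
Combine the two inequalities, take $z=(y-g)/p$, and multiply by $2p/r^2$. The result is
\[
|u-\theta|^2+p|\theta|^2\le p+\frac{p^2}{r^2}+\frac{2|u-\theta|+2p|\theta|}r\le p+\frac{43}r .
\]
As $43/r<\eta/4$, we conclude that
\begin{equation}
\label{eq:angle}
2\ip{u_v}{\theta_v}>(1+p)|\theta_v|^2+1-p-\frac\eta4 .
\end{equation}
Since $\eta=(q-p)(q+p)<2(1-p)$, this implies $|\theta_v|\ge\eta/8$. In particular $F_v\ne\varnothing$. By \eqref{eq:tight}, the good tuples have mass at most $m\beta$, which is the first bound in~\eqref{eq:goal}.

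\paragraph{Step 4:} We prove that each good tuple blocks little mass.

Put $R=400/\eta$. Let $v,w$ be good with $r_w\ge r_v$. We say that $v$ \emph{blocks} $w$ if
\[
r_w\le Rr_v\qquad\text{or}\qquad\ip{\theta_v}{u_w}\ge\eta/16 .
\]
In particular, $v$ blocks itself. We claim that the tuples blocked by a given $v$ have mass at most $C_0d^2\eta^{-3}\beta$. Write $r=r_v$.

First consider the good tuples with $r\le r_w\le Rr$. Put $T=160Rr\sqrt d/\eta$. For $|z|=T$, \eqref{eq:clean}, \eqref{eq:tight}, \eqref{eq:dual} and $\gamma\le5r^2$ give
\[
\sum_wX_wL_w(z)_+\le\frac\beta m\sum_k\big(\psi_k(z)+|z|\big)\le\beta\Big(\frac{T^2}2+\gamma+T\Big)\le\beta T^2 .
\]
Each tuple $w$ under consideration has $|g_w|\ge\eta r_w/8$. So one of the $2d$ points $z=\pm Te_i$ satisfies $\ip{g_w}z\ge20Rrr_w$. By \eqref{eq:size}, $L_w(0)\ge-10r_w^2\ge-10Rrr_w$. Hence $L_w(z)\ge10Rr^2$ at that point. These tuples therefore have mass at most
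\[
\frac{2d\beta T^2}{10Rr^2}=\frac{5120Rd^2\beta}{\eta^2}\le\frac{C_0d^2\beta}{\eta^3}.
\]

Next let $r_w>Rr$. For $k\notin S_w$ we have $\ell_{vk}(y_w)\le\psi_k(y_w)=\ell_{wk}(y_w)\le r_w$. Thus
\[
\ip{x_{vk}}{y_w}=\ell_{vk}(y_w)-\ell_{vk}(0)\le r_w+|\ell_{vk}(0)| .
\]
Summing over $k\in F_v\setminus S_w$ and using~\eqref{eq:size}, we get
\[
\ip{\theta_v}{u_w}\le\frac1r+\frac{10}R+Z_w,\qquad\text{where}\quad Z_w=\frac1{mr}\sum_{k\in F_v\cap S_w}|x_{vk}| .
\]
The first two terms add up to less than $\eta/200+\eta/40<\eta/32$. So if $v$ blocks $w$, then $Z_w\ge\eta/32$. By \eqref{eq:tight} and \eqref{eq:size}, $\sum_wX_wZ_w\le10d\beta$. These tuples therefore have mass at most $320d\beta/\eta$, and the claim follows.

\paragraph{Step 5:} We extract a chain.

Start from the set of all good tuples. Select a remaining tuple with smallest $r_v$, delete all the remaining tuples that it blocks, and repeat until none remains. List the selected tuples in reverse order of selection as $v_1,\dots,v_n$. By Step 4, the good tuples have mass at most $n\,C_0d^2\eta^{-3}\beta$. By construction,
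\[
\ip{\theta_{v_j}}{u_{v_i}}<\eta/16\qquad\text{for }i<j .
\]
Let $\tau=\sqrt\eta/4$, and define $\tilde u_j=(u_{v_j},\tau)$ and $\tilde\theta_j=(\theta_{v_j},-\tau)$ in $\br^{d+1}$. Then $\ip{\tilde\theta_j}{\tilde u_i}<0$ for $i<j$. From~\eqref{eq:angle}, $|\tilde u_j|\ge1$ and $1-p-\eta/2>0$,
\begin{align*}
2\ip{\tilde u_j}{\tilde\theta_j}
&>(1+p)|\tilde\theta_j|^2+(1-p)|\tilde u_j|^2-4\tau^2-\frac\eta4\\
&\ge(1+p)|\tilde\theta_j|^2+\Big(1-p-\frac\eta2\Big)|\tilde u_j|^2\\
&\ge2\sqrt{1-p^2-\eta}\;|\tilde\theta_j||\tilde u_j|=2\sqrt{1-q^2}\;|\tilde\theta_j||\tilde u_j| .
\end{align*}
After normalization these vectors form a $q$-chain, so $n\le N(d+1,q)$. This proves~\eqref{eq:goal} and the theorem.\qed

\section{PROOF OF THEOREM~\ref{thm:lower}}
\label{app:lower}
Again we take $s=1$. The first lemma describes what happens when part of an atom at the origin is moved slightly. In it, a measure may have several labelled atoms at the same position.

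\begin{lemma}
\label{lem:split}
Suppose that the labelled atoms of all marginals have fixed weights and positions $x^0+\tau x^1$, where each atom has $x^0=0$ or $x^1=0$. For a tuple $v$, let $v^0$ and $v^1$ be the tuples of its two components. Then its cost is
\begin{equation}
\label{eq:expand}
C(v^0)-2\tau\ip{y_{v^0}}{y_{v^1}}+\tau^2C(v^1).
\end{equation}
For all sufficiently small $\tau>0$, the optimal plans are exactly those that minimize the integrals of the three terms in lexicographic order. A plan minimizes the first integral if and only if its image under $v\mapsto v^0$ is optimal for the measures at $\tau=0$.
\end{lemma}

\begin{proof}
Formula~\eqref{eq:expand} follows from $|x^0+\tau x^1|^2=|x^0|^2+\tau^2|x^1|^2$. The feasible polytope does not depend on $\tau$ and has finitely many vertices. For small $\tau$, the optimal vertices are therefore the lexicographically minimal ones. Taking convex hulls gives the second claim. For the last claim, the image of a feasible plan is feasible for the measures at $\tau=0$. Conversely, every feasible plan for those measures is such an image: split each coordinate among the labelled atoms at its position, in proportion to their weights.
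\end{proof}

We state the construction with $M$ teams of followers, as needed for Theorem~\ref{thm:huber}. Theorem~\ref{thm:lower} uses $M=1$.

\begin{lemma}
\label{lem:build}
Let $0<p<1$, and let $m,M,N$ be positive integers such that $pm$ is an integer and $N+Mpm\le m$. For $j\in[N]$, let $a_j,f_j\in\br^d$, $y_j=a_j+pf_j$ and $\kappa(j)\in[M]$ satisfy
\begin{enumerate}
\item[(i)] $(1-p)|f_j|^2<2\ip{a_j}{f_j}$;
\item[(ii)] $\ip{a_j}{y_i}<0$ for $i<j$;
\item[(iii)] $\ip{f_j}{y_i}<0$ for $i<j$ with $\kappa(i)\ne\kappa(j)$.
\end{enumerate}
Divide the marginals into $N$ leaders, $M$ teams of $pm$ followers each, and idle marginals. Given $b,b'\ge1$ and scales $\tau_1,\dots,\tau_N>0$, assign the following measures:
\begin{align*}
\text{leader }j:&\quad\Big(1-\frac1N\Big)\delta_0+\frac1N\delta_{m\tau_ja_j},\\
\text{follower in team }t:&\quad b\,\delta_0+\frac1N\sum_{j:\,\kappa(j)=t}\delta_{\tau_jf_j},\\
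\text{idle marginal}:&\quad b'\delta_0 .
\end{align*}
Then every $y_j$ is nonzero, and the scales can be chosen so that the optimal plan of mass $1$ is unique and has partial barycenter $\frac1N\sum_j\delta_{\tau_jy_j}$.
\end{lemma}

\begin{proof}
By (i), $\ip{a_j}{f_j}>0$. Hence $a_j\ne0$, $f_j\ne0$, and $\ip{y_j}{f_j}>0$, so $y_j\ne0$.

Let $w_j$ be the tuple in which leader $j$ is at $m\tau_ja_j$, all followers of team $\kappa(j)$ are at $\tau_jf_j$, and all other coordinates are $0$. Its mean is $\tau_jy_j$. \emph{Stage $j$} is the instance with $\tau_i=0$ for all $i>j$. We choose the scales successively so that the unique optimal plan at stage $j$ is the plan $\XX^{(j)}$ with mass $1/N$ on each of $w_1,\dots,w_j$ and mass $1-j/N$ on the zero tuple. This plan is feasible because $b,b'\ge1$.

The claim is trivial at stage $0$. Assume it at stage $j-1$, and apply Lemma~\ref{lem:split} with $\tau=\tau_j$. The \emph{new} atoms are the atom of leader $j$ with $x^1=ma_j$ and the atoms of team $\kappa(j)$ with $x^1=f_j$. We minimize the three terms of~\eqref{eq:expand} in turn.

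\emph{First term.} Its minimizers are the plans whose image is $\XX^{(j-1)}$. The plan $\XX^{(j)}$ is one of them. In every such plan, each $v^0$ is the zero tuple or some $w_i$ with $i<j$.

\emph{Second term.} It vanishes when $v^0$ is the zero tuple. Suppose that $v^0=w_i$. The new atom of leader $j$, if present, contributes $-2\tau\tau_i\ip{y_i}{a_j}$, which is positive by (ii). A new follower atom can be present only if $\kappa(i)\ne\kappa(j)$, because otherwise that coordinate of $v^0$ is nonzero. It then contributes $-2\tau\tau_i\ip{y_i}{f_j}/m$, which is positive by (iii). So the second integral is nonnegative, and it is zero exactly when new atoms occur only in tuples with $v^0=0$. The plan $\XX^{(j)}$ has this property.

\emph{Third term.} Suppose that a tuple contains $\phi m$ new follower atoms, where $0\le\phi\le p$. If it does not contain the new leader atom, then
\[
C(v^1)=\phi(1-\phi)|f_j|^2 ,
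\]
which has its unique minimum at $\phi=0$. If it does, then
\[
C(v^1)=(m-1)|a_j|^2+\phi(1-\phi)|f_j|^2-2\phi\ip{a_j}{f_j}.
\]
This expression is concave in $\phi$, and by (i) it is smaller at $\phi=p$ than at $\phi=0$. Its unique minimum on $[0,p]$ is therefore at $\phi=p$. Leader $j$ has total mass $1$, so every feasible plan uses its new atom with mass exactly $1/N$. The plan $\XX^{(j)}$ attains both minima, and it is the only plan left by the first two terms that does so.

Hence $\XX^{(j)}$ is the unique optimal plan for small $\tau_j$. Stage $N$ gives the lemma.
\end{proof}

We now prove Theorem~\ref{thm:lower}.

\paragraph{Step 1:} We turn a chain into the data of Lemma~\ref{lem:build}.

Given a $p$-chain $(y_j,\theta_j)$, put
\begin{equation}
\label{eq:data}
a_j=\sqrt{\frac{1-p}{1+p}}\;\theta_j,\qquad f_j=\frac{y_j-a_j}p .
\end{equation}
Then $y_j=a_j+pf_j$, and (ii) holds. Condition (i) holds because
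\begin{align*}
p^2\big(2\ip{a_j}{f_j}-(1-p)|f_j|^2\big)&=2\ip{a_j}{y_j}-(1+p)|a_j|^2-(1-p)\\
&=2\sqrt{\frac{1-p}{1+p}}\Big(\ip{\theta_j}{y_j}-\sqrt{1-p^2}\Big)>0 .
\end{align*}

\paragraph{Step 2:} We build an instance whose clean data are at the origin.

Take a $\sigma$-chain of length $N=N(d,\sigma)\ge2$. Its defining inequalities are strict, so it is a $p$-chain for some rational $p<\sigma$. Choose $m$ such that $pm$ is an integer and $(1-p)m\ge N$. Apply Lemma~\ref{lem:build} with $M=1$, $b=N-1$ and $b'=1$; condition (iii) is vacuous. The followers have mass $N$ and all other marginals have mass $1$, so the surplus is $p$. Every marginal has at least a fraction $1-1/N$ of its mass at the origin. Every tuple of the unique optimal plan has nonzero mean.

\paragraph{Step 3:} We insert the prescribed clean measures.

In marginal $k$, replace the atom at the origin by a measure of the same mass, proportional to the image of $Q_k$ under $x\mapsto\tau x$. By Lemma~\ref{lem:split}, for small $\tau$ every optimal plan has the plan of Step 2 as its image. The mean of each of its tuples is then within $\tau$ of some $\tau_jy_j$.

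Dilate all measures by $1/\tau$, which preserves optimality. The inserted parts become multiples of the $Q_k$, and every mean has norm at least $\min_j\tau_j|y_j|/\tau-1$. This exceeds $K$ for small $\tau$. Finally, $P_k(B)\ge(1-1/N)\|P_k\|\ge1-1/N$, so the shortfall is at most $1/N$.\qed

\section{PROOF OF REMAINING RESULTS}
\label{app:rest}

\subsection{Proof of Proposition~\ref{prop:codes}}
Take an inclusion-maximal subset of $\{\pm d^{-1/2}\}^d$ with pairwise inner products at most $\rho$. Every point of this cube has inner product greater than $\rho$ with some member. By Hoeffding's inequality, each member accounts for at most a fraction $e^{-\rho^2d/2}$ of the cube. This gives the lower bound. The first upper bound is the usual volume bound for unit vectors at pairwise distance at least $\sqrt{2-2\rho}$.

Now let $\rho\le1/5$, and consider a code of size $n$. Let $G$ be the inner product of two independent uniformly chosen members. Put $k=\lceil20\rho^2d\rceil$ and $D=\binom{d+k-1}k$. Since $4e\rho^2(1+d/k)\le4e(\frac1{25}+\frac1{20})<1$, we have
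\[
D\le\big(e(1+d/k)\big)^k\le(2\rho)^{-2k}.
\]
Entrywise powers of a Gram matrix are positive semidefinite, so all moments of $G$ are nonnegative. The $k$-th entrywise power has trace $n$ and rank at most $D$, which gives Welch's inequality $\mathbb EG^{2k}\ge1/D$. Expanding by the binomial theorem, and using that odd powers are increasing, we get
\[
\frac{3\rho}D\le(2k+1)\rho\,\mathbb EG^{2k}\le\mathbb E(G+\rho)^{2k+1}\le(2\rho)^{2k+1}+\frac{2^{2k+1}}n\le\frac{2\rho}D+\frac{2^{2k+1}}n .
\]
Hence $n\le2^{2k+1}D/\rho\le2\rho^{-2k-1}\le\rho^{-40\rho^2d-4}$.\qed

\subsection{Proof of Lemma~\ref{lem:chain}}
For the lower bound, let $u_j\in\br^{d-1}$ be unit vectors with pairwise inner products at most $p^2/4$. Choose $t\in(p/2,1)$ so close to $p/2$ that $2t/(1+t^2)<p$. Put
\[
y_j=\frac{(u_j,t)}{\sqrt{1+t^2}},\qquad\theta_j=\frac{(u_j,-t)}{\sqrt{1+t^2}} .
\]
Then $\ip{\theta_j}{y_i}<0$ for $i\ne j$. The angle between $\theta_j$ and $y_j$ is acute and has sine $2t/(1+t^2)<p$. So these pairs form a $p$-chain.

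For the upper bound, take any $p$-chain. Each $y_j$ is a positive multiple of $\theta_j$ plus a vector of norm less than $p$. If $z$ is a sum of vectors $y_i$ with $i<j$, then $\ip{\theta_j}z\le0$, and so
\begin{equation}
\label{eq:cone}
\ip{y_j}z\le p|z| .
\end{equation}
We claim that the sum of any $n$ of the vectors $y_i$, with distinct indices, has norm at most $pn+\sqrt n$. As in the perceptron argument~\cite{Nov}, add them in order. By~\eqref{eq:cone}, $|z+y_j|^2\le|z|^2+2p|z|+1$. The claim follows by induction, because
\[
(pn+\sqrt n)^2+2p(pn+\sqrt n)+1\le\big(p(n+1)+\sqrt{n+1}\big)^2 .
\]

Suppose that $y_j$ has $n\ge1$ predecessors $y_i$ with $\ip{y_i}{y_j}>\rho$. Applying \eqref{eq:cone} and the claim to their sum gives $n\rho<p(pn+\sqrt n)$, that is, $n<p^2/(\rho-p^2)^2$. We can therefore color the vectors greedily, in order, with $\lceil p^2/(\rho-p^2)^2\rceil$ colors so that two vectors of the same color have inner product at most $\rho$. Each color class has at most $A(d,\rho)$ members.\qed

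\subsection{Proof of Theorem~\ref{thm:codes}}
Lemma~\ref{lem:chain} and Proposition~\ref{prop:codes} give
\begin{equation}
\label{eq:long}
N(d,p)\ge A(d-1,p^2/4)\ge\exp\big(p^4(d-1)/32\big)\qquad(d\ge2).
\end{equation}
Together with Theorem~\ref{thm:lower} and Example~\ref{ex:chain}, this proves all the lower bounds on $1/\beta^*$.

Conversely, suppose that breakdown occurs with shortfall $\beta$. For any $\sigma<p<q<1$, Theorem~\ref{thm:upper} gives
\begin{equation}
\label{eq:converse}
1-\frac\sigma p\le\beta\Big(\frac3p+\frac{C_0d^2}{(q^2-p^2)^3}N(d+1,q)\Big).
\end{equation}
For fixed $\sigma,p,q$, Lemma~\ref{lem:chain} and the volume bound give $N(d+1,q)\le e^{\mathcal O(d)}$. This proves the last assertion of the theorem.

For $\sigma\le1/4$, take $p=1.1\sigma$ and $q=1.2\sigma$. Lemma~\ref{lem:chain} with $\rho=2\sigma^2$ gives $N(d+1,q)\le C_0\sigma^{-2}A(d+1,2\sigma^2)$. Then \eqref{eq:converse} yields the upper bound in~\eqref{eq:sandwich}.

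Finally, let $\bar\sigma=\max\{\sigma,d^{-1/4}/4\}\le1/4$. The margin is nonincreasing in the surplus, so \eqref{eq:sandwich} and Proposition~\ref{prop:codes} give
\[
\log\frac1{\beta^*(d,\sigma)}\le C_0\log d+C_0(\bar\sigma^4d+1)\log\frac1{\bar\sigma}.
\]
Here $\log(1/\bar\sigma)\le C_0\log d$, and either $\bar\sigma=\sigma$ or $\bar\sigma^4d\le1$. This proves~\eqref{eq:rate}.\qed

\subsection{Proof of Theorem~\ref{thm:huber}}

\paragraph{Step 1:} We prove the lower bounds.

Probability measures with $P_k(B)\ge1-\varepsilon$, where $\varepsilon<1$, have surplus $\sigma$ and shortfall at most $\beta=(\varepsilon-1+s)_+/s$. Since $\beta^*(d,\sigma)>0$ by~\eqref{eq:converse}, the lower bound in (a) follows.

For (b), apply Theorem~\ref{thm:upper} with $p=(1+\sigma)/2>1/2$ and any $q\in(p,1)$. Since $\sigma/p=2(1-s)$, breakdown requires $2s-1\le(m+6)\beta$.

\paragraph{Step 2:} We give a construction with equal masses.

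Put $d'=\lfloor d/M\rfloor-1$. Suppose that $\br^{d'}$ contains a $p$-chain of length $n$, that $pm$ is an integer, and that $Mn+Mpm\le m$. We show that breakdown occurs with $m$ marginals at
\begin{equation}
\label{eq:eps}
\varepsilon=1-s+\frac s{Mn}.
\end{equation}
We first work with transported mass $1$ and marginals of mass $1/s=1+\sigma$.

Since $M(d'+1)\le d$, the space $\br^d$ contains $M$ mutually orthogonal copies of $\br^{d'}$ and a further orthogonal copy of $\br^M$. In the latter, choose $z_1,\dots,z_M$ with pairwise negative inner products. In the $t$-th copy of $\br^{d'}$, place the vectors~\eqref{eq:data} of the chain, give them the label $t$, and add $\zeta z_t$ to each $a_j$ and each $f_j$. Concatenate the $M$ lists, so that $N=Mn$.

For small $\zeta>0$, condition (i) of Lemma~\ref{lem:build} still holds, and so does (ii) within each team. If $\kappa(i)\ne\kappa(j)$, then
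\[
\ip{a_j}{y_i}=\ip{f_j}{y_i}=(1+p)\zeta^2\ip{z_{\kappa(j)}}{z_{\kappa(i)}}<0 .
\]
So Lemma~\ref{lem:build} applies, and we use it with $b=1+\sigma-1/M\ge1$ and $b'=1+\sigma$. The followers and the idle marginals then have mass $1+\sigma$.

To give the leaders the same mass, add to each of them an atom of mass $\sigma$ at $Te_1$. The positions of the followers are bounded independently of $T$. So the cost of every tuple that contains an added atom tends to infinity with $T$. The feasible polytope has finitely many vertices, and some feasible plan avoids the added atoms. For large $T$, every optimal vertex, and hence every optimal plan, therefore avoids them. The unique optimal plan is thus unchanged.

Each marginal has mass at least $1-1/N$ at the origin. Insert the measures $Q_k$ as in Step 3 of Appendix~\ref{app:lower}, and multiply all masses by $s$. We obtain probability measures with $P_k\ge s(1-1/N)Q_k=(1-\varepsilon)Q_k$, where $\varepsilon$ is given by~\eqref{eq:eps}. All their partial barycenters of mass $s$ vanish on the ball of radius $K$.

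\paragraph{Step 3:} We choose the parameters.

For $d\ge6M$ we have $d'-1\ge d/M-3\ge d/(2M)$.

For (a), \eqref{eq:long} provides a $(1/M)$-chain in $\br^{d'}$ of length $n\ge\exp(d/(64M^5))$. It is a $p$-chain for some rational $p<1/M$. Choose $m$ large with $pm$ an integer, so that $Mn\le(1-Mp)m$. Then \eqref{eq:eps} gives the upper bound. The statement for fixed $s$ now follows from Theorem~\ref{thm:codes}.

For (b), take $n=\lfloor m/(2M)\rfloor\ge m/(4M)$ and $p=n/m\ge1/(4M)$. Then $Mn+Mpm=2Mn\le m$. If $d\ge2^{14}M^5\log m$, then $d\ge6M$, and \eqref{eq:long} gives
\[
N(d',p)\ge\exp\big(d/(2^{14}M^5)\big)\ge m\ge n .
\]
So Step 2 applies, and $s/(Mn)\le4s/m$.\qed

\end{document}
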